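# Learning Influence Adoption in Spatial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When only susceptible nodes pass on a contagion, learning who is infected can require $\Omega(\log n)$ random tests in an $n$-node network, even with one source and a susceptibility class of constant VC dimension (Conitzer, Panigrahi, and Zhang 2022). We ask whether this cost persists when the network lies in the plane and susceptibility depends on location. We show that it is governed by the number of edge crossings rather than the number of nodes. In a directed straight-line network without crossings, with an unknown source and an unknown susceptible halfplane, disk or ellipse, the adoption patterns have constant VC dimension. For regions whose boundaries meet pairwise at most $j$ times, the bound is nearly linear in $j$, which is nearly optimal. With $\chi$ crossed edges it grows by a factor of $O(\log^2\chi)$, and $\Omega(\log\chi)$ samples can be necessary. We also give nearly tight bounds for multiple sources in undirected networks with polygonal regions.

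## 1 Introduction

Many contagions travel along networks that can be drawn on a map. Consider a crop disease that moves between fields through irrigation channels. The pathogen survives only within some climatic zone, and a field outside the zone neither catches it nor passes it on. An agency knows the channels, but it knows neither the zone nor the field where the outbreak began. It tests a random sample of fields and wants to predict the state of the others.

This is an instance of *learning influence adoption under symptomatic spread*, introduced by Conitzer, Panigrahi, and Zhang (2022). They prove that the possible outcomes have VC dimension
$$O(d_s\log n+\min(\rho,d_g\log n)).$$
Here $d_s$ and $d_g$ are the VC dimensions of the susceptibility and generator classes, and $\rho$ is the maximum width of the network. They also show that the term $d_s\log n$ cannot be removed in general. Their hard instance uses exponentially many groups of dummy nodes, each of which rewires the network when it becomes susceptible.

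It is not clear that geography prevents such rewiring. A channel may enter and leave the zone any number of times, and a tiny shift of the zone can disconnect fields far from its boundary. A halfplane has a short description, but the part of a network reachable within it need not have one. This raises the following question:

*If the network lies in the plane and a node's features are its location, must the number of tests still grow with the size of the network?*

### 1.1 Our Contributions

**Modeling geography.** Each susceptible set is cut out by a *barrier*, a curve that separates susceptible from insusceptible nodes and avoids the edges between susceptible nodes. If edges are straight, the boundary of a convex region is a barrier. We write $j$ for the maximum number of times that two barriers cross. Thus $j=2$ for halfplanes and disks, and $j=O(t)$ for convex $t$-gons.

**Bounds independent of the network size.** Let $\sigma$ be the smaller of $\rho$ and the maximum number of generator nodes. We prove the following bounds on the VC dimension, and hence on the sample complexity. The notation $\tilde O$ hides logarithms of $\sigma$ and $j$ only.

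- In a directed network drawn without crossings, it is $\tilde O(\sigma j)$.
- In a directed network with $\chi$ crossed edges, it is $\tilde O(\sigma j)\cdot\log^2(\chi+2)$.
- In an undirected straight-line network without crossings, with convex $t$-gons as regions, it is $O((\sigma+t)\log(\sigma+t))$. The lower bound is $\Omega(\sigma+t)$.

The best earlier bound that we know of is $O(\log n)$, even for one source, halfplanes and no crossings.

**Lower bounds.** With crossings, the VC dimension can be $\Omega(\log\chi)$ for halfplanes, one known source and $\rho\le2$. So the logarithm found by Conitzer, Panigrahi, and Zhang already appears for linear classifiers in two dimensions. Without crossings, it reappears if we drop the bound on $j$, the requirement that barriers avoid susceptible edges, or the bound on $\sigma$.

**Techniques.** We record how infection paths wind around uninfected nodes. For any two outbreaks, these records combine into a matrix over $\mathbb F_2$ of rank $O(j)$. If many nodes are shattered, a counting argument finds many on which the records do not depend on the outbreak. The matrices then fit together into a tournament, and tournaments have high rank.

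### 1.2 Further Related Work

**VC dimension in networks.** Conitzer, Panigrahi, and Zhang (2020) study the case where all nodes are susceptible. Kleinberg (2004) bounds the VC dimension of sets cut off by few failures, whereas our regions may remove any number of nodes. Balls have bounded VC dimension in planar graphs (Chepoi, Estellon, and Vaxès 2007) and in minor-free digraphs (Le and Wulff-Nilsen 2024). Reachability sets of a planar digraph have VC dimension at most three (Karczmarz and Włodarczyk 2026). These last three results concern one fixed graph. In our problem the graph changes with the hypothesis, and planarity alone does not suffice, even for trees (Theorem 7).

**Families of curves.** Buzaglo, Holzman, and Pinchasi (2008) study point sets enclosed by curves with few pairwise intersections. Aronov et al. (2021) bound the VC dimension of pseudo-disk hypergraphs. Our regions are of this kind, but no comparable assumption is available for the reachable sets within them.

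**Methods.** Arguing with parities of intersections goes back to the Hanani–Tutte theorem (Tutte 1970). The rank bound for tournaments is due to de Caen (1991), and Fulek and Kynčl (2022) combined it with intersection parities to study graph genus. Our counting lemma adapts an argument of Alon et al. (1997).

## 2 Preliminaries

### 2.1 Tools from Learning Theory

We write $d(\mathcal H)$ for the VC dimension of $\mathcal H$. Logarithms are to base 2.

**Theorem 1** (Blumer et al. 1989)**.** *In realizable PAC learning of $\mathcal H$, any consistent hypothesis from $\mathcal H$ has error at most $\varepsilon$ with probability $1-\delta$ after $O((d(\mathcal H)\log\varepsilon^{-1}+\log\delta^{-1})/\varepsilon)$ samples. For small constant $\varepsilon$ and $\delta$, every learner needs $\Omega(d(\mathcal H))$ samples.*

**Lemma 2** (Combining Concepts)**.** *Let $d(\mathcal B)\le d$, where $d\ge1$. Unions of intersections that use at most $\ell$ members of $\mathcal B$ in total form a class of VC dimension $O(d\ell\log2\ell)$.*

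This is standard: by the Sauer–Shelah lemma, the class has at most $2^\ell(ek/d)^{d\ell}$ traces on $k\ge d$ points.

We also need to count concepts whose labels carry extra information. Let $\mathcal F$ be a nonempty family of partial maps from $N\ge1$ coordinates to $\{0,1\}\times[L]$. We call the two components of a value its *bit* and its *tag*. A set $X$ of coordinates is *strongly shattered* if there are tags $a_z^0,a_z^1$ for $z\in X$ with the following property: for each $\omega\in\{0,1\}^X$, some member of $\mathcal F$ equals $(\omega_z,a_z^{\omega_z})$ at every $z\in X$.

**Lemma 3** (after Alon et al. 1997)**.** *Suppose any two members of $\mathcal F$ have different bits at some coordinate where both are defined. If all strongly shattered sets have size at most $D$, where $D\ge1$, then $\log|\mathcal F|\le2D\log^2(3NL^2)$.*

### 2.2 Intersection Parity

We measure angles in full turns. For a path $\alpha:[0,1]\to\mathbb R^2$ avoiding a point $z$, let $\theta(\alpha,z)$ be the net change in the direction of $\alpha(t)-z$. If neither of two paths $\alpha,\beta$ contains an endpoint of the other, define
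$$I(\alpha,\beta)=\theta(\alpha,\beta(0))+\theta(\beta,\alpha(1))-\theta(\alpha,\beta(1))-\theta(\beta,\alpha(0))\pmod2.$$
This is the parity of the winding number of $\alpha(t)-\beta(t')$ as $(t,t')$ runs around the unit square. We use three standard properties.

- **(I1)** $I$ is additive under concatenation, whenever all terms are defined.
- **(I2)** $I(\alpha,\beta)=0$ if the paths are disjoint, or if both are closed.
- **(I3)** For arcs that meet in finitely many transversal crossings, $I$ is the parity of the number of crossings.

## 3 Learning in Plane Networks

**The propagation model.** We use the symptomatic model of Conitzer, Panigrahi, and Zhang (2022), and identify concepts with sets of nodes. Let $G=(V,E)$ be a directed network with $n$ nodes. For a susceptible set $S\in\mathcal H_s$, let $R(S,s)$ be the set of nodes reachable from $s$ in the induced network $G[S]$. It is empty if $s\notin S$. Given a generator set in $\mathcal H_g$, the adoption pattern is the union of $R(S,s)$ over its generators $s$. We write $\mathcal H_a$ for the class of adoption patterns, and
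$$\mathcal H_1=\{R(S,s):S\in\mathcal H_s,\ s\in V\}.$$

The *maximum width* $\rho$ is the largest size, over $S\in\mathcal H_s$, of a subset of $S$ in which no node reaches another in $G[S]$. Let $\sigma$ be the smaller of $\rho$ and the largest size of a generator set, and assume $\sigma\ge1$. Discarding redundant generators shows that every adoption pattern is a union of at most $\sigma$ members of $\mathcal H_1$.

**The learning problem.** The learner knows $G$, the features and both classes. It receives independent nodes from an unknown distribution, labeled by an unknown member of $\mathcal H_a$. With probability $1-\delta$, it must output a predictor of error at most $\varepsilon$.

**Definition 4** (Drawn Networks)**.** In a *drawn network*, the features of the nodes are distinct points of $\mathbb R^2$. Each edge is a simple polygonal arc containing no node except its ends, and opposite edges use the same arc. An edge is *crossed* if its arc meets a different arc at a point that is not a node. We write $\chi$ for the number of crossed edges, and call the network *plane* if $\chi=0$.

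**Definition 5** (Tame Classes)**.** A *barrier* for $S\subseteq V$ is a union $\gamma$ of disjoint, piecewise smooth, simple closed curves such that

1. $\gamma$ avoids all nodes and all edges of $G[S]$, and
2. every path in the plane from $S$ to $V\setminus S$ meets $\gamma$.

For $j\ge2$ and $c\ge1$, the class $\mathcal H_s$ is *$(j,c)$-tame* if its sets can be assigned barriers of at most $c$ curves each, so that barriers of different sets meet in at most $j$ points, all transversal crossings. We put
$$K=c^2(j+c)\log^4(j+c).$$

Suppose edges are straight. The boundary of a slightly enlarged compact convex region is then a barrier, and generic enlargements meet transversally. So disks are $(2,1)$-tame, as are halfplanes, which agree with large disks on $V$. Ellipses are $(4,1)$-tame. Intersections of at most $t$ halfplanes, clipped to a large triangle, are $(2t+6,1)$-tame.

Our main result is a bound in which $n$ does not appear.

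**Theorem 6.** *In a plane network with a $(j,c)$-tame susceptibility class,*
$$d(\mathcal H_1)=O(K)\qquad\text{and}\qquad d(\mathcal H_a)=O(K\sigma\log2\sigma).$$
*Consequently, the adoption pattern can be learned from*
$$O\left(\frac{K\sigma\log(2\sigma)\log\varepsilon^{-1}+\log\delta^{-1}}{\varepsilon}\right)$$
*samples.*

Given a list of the $n^{O(d_s)}$ susceptible sets, the learner is simple. For each $S$, it computes the nodes reachable in $G[S]$ from the positive samples, and outputs this set if it is consistent with the sample. The output is a union of at most $\rho$ members of $\mathcal H_1$, so it attains the bound with $\rho$ in place of $\sigma$. If the number of generators is constant, the learner can enumerate them instead. Both methods take polynomial time for constant $d_s$.

The next theorem shows that the hypotheses are needed.

**Theorem 7.** *For every $k$, there are undirected plane straight-line networks with $n=O(k2^k)$, $d_s=O(1)$, $d_g=0$ and $d(\mathcal H_a)\ge k=\Omega(\log n)$, of each of the following kinds:*

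1. *a tree with one generator, where the regions are intersections of at most $k$ halfplanes;*
2. *a tree with one generator, where the regions are complements of disks;*
3. *a network with $k$ generators, where the regions are vertical strips.*

By the first instance, the dependence on $j$ is optimal up to logarithms, and $j$ cannot be replaced by $d_s$. By the second, barriers must avoid susceptible edges. By the third, $\sigma$ cannot be replaced by $d_g$.

All proofs are in the appendices. Here we lay out the steps toward Theorem 6. The *exit* of a path with respect to a barrier is its last point on the barrier. Its *tail* is the part from the exit onward, or the whole path if there is no exit. Infection paths of different outbreaks may intersect arbitrarily, but their tails are constrained.

**Lemma 8.** *Let $P$ be a directed path in a drawn network, ending at $u\notin R(S,s)$, and take its tail with respect to a barrier of $S$. Suppose that $u\notin S$, or that the tail uses only uncrossed edges. Then the tail is disjoint from every directed path from $s$ in $G[S]$.*

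**Definition 9** (Clean Shattering)**.** A set $U\subseteq V$ is *cleanly shattered* if for each $A\subseteq U$ we can choose

- a set $S_A\in\mathcal H_s$, with barrier $\gamma_A$, and a node $s_A$ such that $R(S_A,s_A)\cap U=A$, and
- a directed path $P_A(u)$ from $s_A$ to $u$ in $G[S_A]$, for each $u\in A$,

so that the following holds for all $A,B\subseteq U$. If $u\in A\setminus B$, the tail of $P_A(u)$ with respect to $\gamma_B$ is disjoint from every $P_B(v)$.

By Lemma 8, in a plane network every set shattered by $\mathcal H_1$ is cleanly shattered.

Fix a cleanly shattered set $U$, and write $\operatorname{ang}(z)\in[0,1)$ for the direction of a vector $z$. For $u\in A$ and $v\in U\setminus A$, record how the path to $u$ winds around $v$:
$$W_A(u,v)=\operatorname{ang}(s_A-v)+\theta(P_A(u),v)\in\mathbb R/2\mathbb Z.$$
Modulo 1, this equals $\operatorname{ang}(u-v)$. Hence
$$M_{A,B}(u,v)=W_A(u,v)-W_B(v,u)+\tfrac12\qquad(u\in A\setminus B,\ v\in B\setminus A)\tag{1}$$
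defines a matrix over $\mathbb F_2=\mathbb Z/2\mathbb Z$. Up to a term of small rank, it is determined by how the two barriers cross.

**Lemma 10.** *Let $\mathcal H_s$ be $(j,c)$-tame, and put $b=2c+2$. For all $A,B\subseteq U$, there are a permutation $\pi$ of $[j]$, integers $p(u),q(v)\in\{0,\dots,j\}$ and vectors $\xi(u),\eta(v)\in\mathbb F_2^b$ such that*
$$M_{A,B}(u,v)=|\{i\le p(u):\pi(i)\le q(v)\}|+\langle\xi(u),\eta(v)\rangle\pmod2.$$
*In particular, $M_{A,B}$ has rank at most $j+b$.*

If $W_A$ did not depend on $A$, the matrices (1) would all be parts of one tournament matrix. The following variant of de Caen's bound would then finish the proof.

**Lemma 11.** *Let $M(u,v)\in\mathbb F_2$ satisfy $M(u,v)+M(v,u)=1$ for all distinct $u,v\in U'$. If $M$ has rank at most $m$ on $X\times Y$ for all disjoint $X,Y\subseteq U'$, then $|U'|\le4m+1$.*

To remove the dependence on $A$, we compare each outbreak with $O(\log|U|)$ reference outbreaks. By Lemma 10, the comparisons describe all of $W_A$ by a few permutations and one short tag per node. Lemma 3 then provides many nodes on which the tags are fixed. This gives our key lemma.

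**Lemma 12.** *In any drawn network with a $(j,c)$-tame class, every cleanly shattered set has size $O(K)$.*

## 4 Learning with Crossings

Real networks have bridges and overpasses. At a crossing, a tail can pass over another outbreak without being infected by it, so shattering need not be clean. Nevertheless, crossings have only a polylogarithmic cost.

**Theorem 13.** *In a drawn network with $\chi$ crossed edges and a $(j,c)$-tame class,*
$$d(\mathcal H_a)=O\big(K\log^2(K+\chi)\cdot\sigma\log2\sigma\big).$$

The idea is to monitor the ends of the crossed edges together with the shattered nodes. Along an infection path, consider the first monitored node on which two outbreaks disagree. Lemma 8 applies at that node, and a second use of Lemma 3 produces a cleanly shattered set of such nodes.

Some dependence on $\chi$ is unavoidable, even at constant maximum width.

**Theorem 14.** *For every $k$, there is an undirected straight-line network with $O(k2^k)$ nodes and one fixed generator such that, when $\mathcal H_s$ consists of all halfplanes, $\rho\le2$ and $d(\mathcal H_a)\ge k=\Omega(\log(\chi+2))$.*

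## 5 Polygonal Regions

For convex polygons, we can remove most of the logarithmic factors in Theorem 6. In undirected networks, the costs of the region and of the sources also become additive.

**Theorem 15.** *Let $G$ be a plane straight-line network, and let each susceptible region be an intersection of at most $t$ halfplanes. Then $d(\mathcal H_a)=O(\sigma t\log2\sigma t)$. If $G$ is undirected, then*
$$d(\mathcal H_a)=O((\sigma+t)\log(\sigma+t)).$$

The last bound is optimal up to its logarithm. Theorem 7 gives the lower bound $t$, and $\sigma$ isolated susceptible nodes with arbitrary generators give the lower bound $\sigma$. The proof shows that whenever a polygon makes a node unreachable, two of its sides already do so. This is in the spirit of Janiszewski's separation theorem in plane topology.

## 6 Conclusion

For geographic susceptibility, the dependence of the sample complexity on the network size can be replaced by a dependence on the number of crossings. It disappears in plane networks. Two quantitative gaps remain. We have not determined whether the cost of crossings is $\log\chi$, $\log^2\chi$ or something in between. We also do not know whether the additive bound of Theorem 15 holds in directed networks. A further direction is to test nodes before the spread has finished, which replaces reachable sets by balls.

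## A Omitted Proofs from Section 2

*Proof of Lemma 3.* A *certificate* is a strongly shattered set together with tags witnessing this. Let $\nu(\mathcal F)$ count the certificates, including the empty one, and put $Q=3NL^2$. We show by induction on $h$ that $|\mathcal F|\ge Q^h$ implies $\nu(\mathcal F)\ge2^h$. This is clear for $h=0$.

For $h\ge1$, form at least $|\mathcal F|/3$ disjoint pairs of members. Each pair takes values $(0,a^0)$ and $(1,a^1)$ at some coordinate $z$. At least $Q^{h-1}$ pairs share the same $(z,a^0,a^1)$. Split their members into $\mathcal F_0$ and $\mathcal F_1$ according to the bit at $z$.

No certificate of $\mathcal F_0$ or $\mathcal F_1$ uses $z$, and each is a certificate of $\mathcal F$. A certificate common to both gives a further certificate of $\mathcal F$ when $(z,a^0,a^1)$ is added. Hence $\nu(\mathcal F)\ge\nu(\mathcal F_0)+\nu(\mathcal F_1)\ge2^h$.

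On the other hand, $\nu(\mathcal F)\le\sum_{i\le D}(NL^2)^i\le Q^D$. Thus $\log|\mathcal F|\le(D\log Q+1)\log Q\le2D\log^2Q$. □

## B Omitted Proofs from Section 3

*Proof of Lemma 8.* Suppose the tail meets a path $P'$ from $s$ in $G[S]$ at a point $z$. The path $P'$ avoids the barrier, so $z$ is not the exit. Following $P'$ to $z$ and then the tail to $u$ therefore avoids the barrier. By Definition 5, all nodes of the tail from $z$ onward lie in $S$. In particular $u\in S$, so by assumption the tail uses only uncrossed edges.

It follows that $z$ is a node, or lies inside an arc used by both paths. In either case, the first node of the tail at or after $z$ is on $P'$. Then $u\in R(S,s)$, a contradiction. □

*Proof of Lemma 10.* For $u\in A\setminus B$, take the exit of $P_A(u)$ with respect to $\gamma_B$. The *type* of $u$ is the curve of $\gamma_B$ containing this exit, or $0$ if there is none. Define exits and types of nodes $v\in B\setminus A$ symmetrically. Each side has at most $c+1$ types. No exit lies on both barriers, because each outbreak's paths avoid its own barrier.

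If $S_A=S_B$, all types are $0$, and we take $p=q=0$ and any $\pi$. Otherwise, order the points of each barrier by cutting its curves at generic points, orienting them, and listing them one after another. Number the crossings of the two barriers in their order on $\gamma_B$. Let $\pi(i)$ be the rank of crossing $i$ on $\gamma_A$, and extend $\pi$ to $[j]$ by the identity. Let $p(u)$ count the crossings before the exit of $u$ on $\gamma_B$, and let $q(v)$ count those before the exit of $v$ on $\gamma_A$. For nodes of type $0$, set these to $0$. Put
$$\Pi(u,v)=|\{i\le p(u):\pi(i)\le q(v)\}|\bmod2.$$

Fix $u,u'\in A\setminus B$ of the same type, and $v,v'\in B\setminus A$ of the same type. For a matrix $F$, write
$$\square F=F(u,v)+F(u',v)+F(u,v')+F(u',v').$$
We claim that $\square M_{A,B}=\square\Pi$.

Let $\alpha$ run backward along $P_A(u)$ and then forward along $P_A(u')$. Define $\beta$ likewise from $P_B(v)$ and $P_B(v')$. Modulo 2 we have $\theta(\alpha,v)=W_A(u',v)-W_A(u,v)$, and similarly for the other three terms of $I(\alpha,\beta)$. So (1) gives
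$$\square M_{A,B}=I(\alpha,\beta).$$
If either type is $0$, clean shattering makes $\alpha$ and $\beta$ disjoint, and both sides of the claim vanish.

Otherwise, remove the two tails from $\alpha$, leaving a path $\alpha_0$ between the exits of $u$ and $u'$. Obtain $\beta_0$ from $\beta$ in the same way. Each tail is disjoint from the other path, so (I1) and (I2) give $I(\alpha,\beta)=I(\alpha_0,\beta_0)$.

Close $\alpha_0$ by the arc $\alpha_1$ of $\gamma_B$ that lies between its ends in our order. Close $\beta_0$ by the corresponding arc $\beta_1$ of $\gamma_A$. The ends of $\alpha_0$ lie on $\gamma_B\setminus\gamma_A$, so they avoid both $\beta_0$ and $\beta_1$. The symmetric statement holds for $\beta_0$. Applying (I1) and (I2) to the two closed paths, we get
$$0=I(\alpha_0,\beta_0)+I(\alpha_0,\beta_1)+I(\alpha_1,\beta_0)+I(\alpha_1,\beta_1).$$
The middle terms vanish, because $\alpha_0$ avoids $\gamma_A$ and $\beta_0$ avoids $\gamma_B$. By (I3), the last term counts the barrier crossings that lie on both arcs, which is $\square\Pi$. This proves the claim.

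By the claim, on the block with row type $\tau$ and column type $\tau'$, the matrix $M_{A,B}+\Pi$ has the form $f_{\tau'}(u)+g_\tau(v)$. Therefore
$$(M_{A,B}+\Pi)(u,v)=\sum_{\tau'}f_{\tau'}(u)\,\mathbb I[v\text{ has type }\tau']+\sum_\tau\mathbb I[u\text{ has type }\tau]\,g_\tau(v),$$
which is an inner product in dimension at most $2c+2$. Finally, $\Pi(u,v)=\sum_{i\le j}\mathbb I[i\le p(u)]\,\mathbb I[\pi(i)\le q(v)]$ has rank at most $j$. □

*Proof of Lemma 11.* Choose disjoint $X,Y$ such that $M(X,Y)$ is square and nonsingular of the largest possible order $h\le m$. Let $Z=U'\setminus(X\cup Y)$, and define a matrix on $Z\times Z$ by
$$F(u,v)=M(u,Y)\,M(X,Y)^{-1}M(X,v),$$
with $F=0$ if $h=0$. It has rank at most $h$.

For distinct $u,v\in Z$, the submatrix on $(X\cup\{u\})\times(Y\cup\{v\})$ is singular by maximality, so $M(u,v)=F(u,v)$. Thus $F+F^{\mathsf T}$ is the sum of the all-ones matrix and the identity, which has rank at least $|Z|-1$. Hence $|U'|-2h-1\le2h$. □

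*Proof of Lemma 12.* Let $U$ be cleanly shattered, with $k=|U|\ge2$. Number its nodes in binary. The sets defined by the binary digits, together with their complements, give $r=2\lceil\log k\rceil$ reference sets $B_1,\dots,B_r$. For distinct $u,v\in U$, fix an index $i(u,v)$ whose reference set contains $v$ but not $u$.

For every $A\subseteq U$ and $i\in[r]$, fix a representation of $M_{A,B_i}$ from Lemma 10. By the pigeonhole principle, there is a family $\mathcal F$ of at least $2^k/(j!)^r$ sets $A$ that use the same sequence of $r$ permutations.

For $A\in\mathcal F$, give each $z\in U$ the bit $\mathbb I[z\in A]$ and a tag with $r$ entries. Entry $i$ is taken from the representation of $M_{A,B_i}$. It is $(p(z),\xi(z))$ if $z\in A\setminus B_i$, it is $(q(z),\eta(z))$ if $z\in B_i\setminus A$, and it is zero otherwise. There are at most $L=((j+1)2^b)^r$ tags.

If $u\in A$, $v\notin A$ and $i=i(u,v)$, then (1) gives
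$$W_A(u,v)=M_{A,B_i}(u,v)+W_{B_i}(v,u)-\tfrac12.$$
So within $\mathcal F$, the value $W_A(u,v)$ depends on $A$ only through the tags of $u$ and $v$.

Let $U'\subseteq U$ be strongly shattered by $\mathcal F$, and consider the members witnessing this. For distinct $u,v\in U'$, all witnesses that contain $u$ and omit $v$ have the same tags at these two nodes. They therefore have a common value $W(u,v)$ of $W_A(u,v)$. Define
$$M(u,v)=W(u,v)-W(v,u)+\tfrac12.$$
Then $M(u,v)\in\mathbb F_2$ and $M(u,v)+M(v,u)=1$.

Given disjoint $X,Y\subseteq U'$, choose witnesses $A,B$ with $A\cap U'=X$ and $B\cap U'=Y$. On $X\times Y$, the matrix $M$ equals $M_{A,B}$, so it has rank at most $j+b$. Lemma 11 gives $|U'|\le4(j+b)+1$.

Now Lemma 3 yields
$$k\le r\log(j!)+2(4(j+b)+1)\log^2(3kL^2)=O\big((j+c)(c+\log j)^2\log^2k\big).$$
This forces $\log k=O(\log(j+c))$, and hence $k=O(K)$. □

*Proof of Theorem 6.* Lemmas 8 and 12 give $d(\mathcal H_1)=O(K)$. Lemma 2 then bounds $d(\mathcal H_a)$, and Theorem 1 bounds the number of samples. □

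*Proof of Theorem 7.* List the subsets of $[k]$ as $A_1,\dots,A_N$, where $N=2^k$. Each construction has $k$ target nodes, and under concept $a$, target $i$ adopts exactly when $i\in A_a$.

(1) Put the generator at the center of a circle, and choose $k$ short disjoint arcs of the circle. On arc $i$, place a path of $N+2$ consecutive nodes. The first is adjacent to the generator, the last is target $i$, and the others are $w_{i,1},\dots,w_{i,N}$. Concept $a$ makes exactly the nodes $w_{i,a}$ with $i\notin A_a$ insusceptible. Each can be cut off alone by a halfplane, so $k$ halfplanes suffice. The insusceptible sets of different concepts are disjoint, so $d_s\le1$.

(2) Put the generator at $(-1,0)$ and join it to $(0,i)$ for each $i\in[k]$. From $(0,i)$, run a horizontal path to target $i$ at $(4k(N+1),i)$. Its inner nodes are the points $(4ka,i)$ with $i\notin A_a$. The disk of radius $2k$ around $(4ka,0)$ contains exactly the nodes with first coordinate $4ka$. Its complement is concept $a$.

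(3) Concept $a$ is the strip $a-N-1\le x\le a$. A *diamond of type $a$* is a 4-cycle with bottom $(0,h)$, top $(0,h+2)$, and tips $(a-N-\frac32,h+1)$ and $(a+\frac12,h+1)$. Strip $a'$ always contains the top and the bottom. It contains the left tip if and only if $a'<a$, and the right tip if and only if $a'>a$. So the diamond is blocked exactly when $a'=a$.

For each $i$, form a chain with one diamond of each type $a$ such that $i\notin A_a$, identifying each top with the next bottom. Put a generator at the bottom of the chain and target $i$ at its top. Place the $k$ chains at disjoint ranges of heights. □

## C Omitted Proofs from Section 4

*Proof of Theorem 13.* Let $\mathcal H_1$ shatter a set $T$ of size $k$. For each subset of $T$, fix an outbreak $R=R(S,s)$ realizing it. If $R$ is nonempty, also fix a tree of directed paths from $s$ in $G[S]$ that spans $R$. Let $Z$ consist of $T$ and the ends of all crossed edges, so that $|Z|\le k+2\chi$. The *parent* of $u\in R\cap Z$ is the last node of $Z$ strictly before $u$ on its tree path, or $\bot$ if there is none.

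Associate with each outbreak a partial map on the coordinates $(z,u)\in(Z\cup\{\bot\})\times Z$, with $L=1$:

- the bit is $1$ if $u\in R$ and its parent is $z$;
- the bit is $0$ if $u\notin R$ and $z\in R\cup\{\bot\}$;
- the map is undefined otherwise.

Consider two of the outbreaks, $R$ and $R'$, and assume without loss of generality that $R\setminus R'$ meets $T$. On the tree path to such a node, let $u$ be the first node of $Z\setminus R'$, and let $z$ be its parent. At $(z,u)$, the bits of $R$ and $R'$ are $1$ and $0$. So Lemma 3 applies to these $2^k$ maps.

Suppose that the coordinates $(z_1,u_1),\dots,(z_m,u_m)$ are strongly shattered. The nodes $u_i$ are distinct, since no outbreak both contains and omits a node. We claim that the witnessing outbreaks, with their tree paths, cleanly shatter $\{u_1,\dots,u_m\}$. Let $u_i\in A\setminus B$. Then $z_i$ is the parent of $u_i$ in outbreak $A$, and $z_i\in R(S_B,s_B)\cup\{\bot\}$. There are three cases.

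- If $z_i=\bot$, the path $P_A(u_i)$ has no crossed edge.
- If the subpath from $z_i$ to $u_i$ is a single edge, then $u_i\notin S_B$, since otherwise it would adopt in outbreak $B$.
- If the subpath is longer, each of its edges has an end outside $Z$ and is therefore uncrossed. The subpath must leave $S_B$, so it meets $\gamma_B$ and contains the tail.

Lemma 8 applies in each case, which proves the claim. By Lemma 12, $m=O(K)$. Lemma 3 now gives $k=O(K\log^2(k+\chi+2))$, so $k=O(K\log^2(K+\chi))$. Lemma 2 completes the proof. □

*Proof of Theorem 14.* List the subsets of $[k]$ as $A_0,\dots,A_{N-1}$. Define
$$p_b=(4^b,-16^b)\quad(0\le b\le N),\qquad h_a(x,y)=y+2\cdot4^ax\quad(0\le a<N).$$
Then $h_a(p_b)=4^b(2\cdot4^a-4^b)$. This is positive and strictly increasing in $b$ for $b\le a$, and negative for $b>a$.

For each $b<N$, go far enough along the ray from $p_{b+1}$ through $p_b$, beyond $p_b$, that $h_a<0$ for all $a>b$. Choose points $q_b^+,q_b^-$ there, close to the ray and on opposite sides of it. Then:

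- **(a)** $p_b$ is interior to the triangle $q_b^+q_b^-p_{b+1}$;
- **(b)** $h_a(q_b^\pm)<0$ whenever $b<a$.

The network has the following nodes and edges.

- A hub at $p_N$ is adjacent to every other node.
- Each point $q_b^\pm$ has one red and one blue node. The blue nodes form a clique. The red nodes and the generator, which is at $p_0$, form another clique.
- For each $i\in[k]$, there is a clique $C_i$ of nodes $w_{i,b}$ at $p_b$, for $b<N$. The node $w_{i,b}$ is adjacent to the two red nodes at $q_b^\pm$ if $i\in A_b$, and to the two blue nodes there otherwise.

There are $O(k2^k)$ nodes. Perturb them into general position. All the geometric conditions above are strict, so they continue to hold for the perturbed nodes.

Consider any halfplane. If it contains the hub, the susceptible network is connected. Otherwise, for each $C_i$ that it meets, take the susceptible node $w_{i,b}$ with the largest $b$. By (a) and convexity, one of the two colored neighbors of this node is susceptible. So every susceptible node is connected to the red or the blue clique, and $\rho\le2$.

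Now take the halfplane $h_a\ge0$. The hub is insusceptible, and $w_{i,b}$ is susceptible exactly when $b\le a$. By (b), only $w_{i,a}$ can join the susceptible part of $C_i$ to a susceptible colored node, and by (a) it does. Hence $C_i$ is joined to the red clique alone if $i\in A_a$, and to the blue clique alone otherwise. Thus $w_{i,0}$ adopts if and only if $i\in A_a$, and these $k$ nodes are shattered. Finally, $\chi\le n^2$ gives $k=\Omega(\log(\chi+2))$. □

## D Omitted Proofs from Section 5

*Proof of Theorem 15.* For a region $F$, write $R(F,s)$ for $R(V\cap F,s)$. Let $\mathcal B$ consist of the sets $R(F,s)$ in which $F$ is an intersection of at most two halfplanes. By Theorem 6, $d(\mathcal B)=O(1)$.

Fix $F=H_1\cap\dots\cap H_t$. Without changing which nodes each halfplane contains, we may assume that the halfplanes are closed, their boundary lines are distinct and contain no node, and no two of the lines meet on an edge. Let $\Delta$ be a triangle containing the network in its interior.

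Let $C=R(F,s)$ be nonempty. Each edge from $C$ to a node outside $C$ leaves $F$ at a unique point, which we call a *gate*. Let $J$ index the lines that contain a gate. We show that $C$ is an intersection of at most $\max(1,|J|)$ members of $\mathcal B$. If $J$ is empty, then $C=R(\mathbb R^2,s)\in\mathcal B$.

Otherwise, put $F'=\Delta\cap\bigcap_{a\in J}H_a$. Each $a\in J$ contributes a side of $F'$ that contains a gate. Order $J$ cyclically around $F'$, and write $a^+$ for the successor of $a$. We claim that
$$C=\bigcap_{a\in J}R(H_a\cap H_{a^+},s).\tag{2}$$
Clearly $C$ is contained in the right side, and the right side is contained in $F'$. So consider a node $v\in F'\setminus C$.

Let $\Gamma$ be the union of $C$, the edges within $C$, and the initial segments of the edges leaving $C$, up to their gates. It is a connected subset of $F'$ that meets $\partial F'$ exactly at the gates. Let $\Phi$ be the component of $F'\setminus\Gamma$ containing $v$.

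The gates divide $\partial F'$ into open arcs, and $\Phi$ meets at most one of them. Indeed, two different arcs are separated on $\partial F'$ by two gates, and a path in $F'$ between the arcs must meet a path in $\Gamma$ between those gates. Hence, for some $a\in J$,
$$\Phi\cap\partial F'\subseteq\partial\Delta\cup\partial H_a\cup\partial H_{a^+}.\tag{3}$$

Suppose that a directed path from $s$ to $v$ has all its nodes in $H_a\cap H_{a^+}$. Let $w$ be the node following its last node in $C$. The edge into $w$ has a gate, so $w\notin F'$. From $w$ onward, the path uses no edge incident to $C$, so by planarity it avoids $\Gamma$. It ends in the interior of $F'$, so its last point on $\partial F'$ lies in $\Phi$. But by convexity the whole path lies in the interior of $\Delta\cap H_a\cap H_{a^+}$, contradicting (3). This proves (2).

Every adoption pattern is therefore a union of intersections using at most $\sigma t$ members of $\mathcal B$. Lemma 2 gives the first bound.

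If $G$ is undirected, an adoption pattern consists of distinct components $C_1,\dots,C_m$ of the susceptible network, with $m\le\sigma$. Their sets $\Gamma_1,\dots,\Gamma_m$ are disjoint and lie in the polygon $\Delta\cap F$. Place a new vertex just outside each side of this polygon, join it to the gates on that side, and contract each $\Gamma_i$ to a point. This shows that the bipartite graph joining each $i$ to the indices in $J_i$ is planar. Hence
$$\sum_i|J_i|\le2(m+t).$$
The pattern thus uses at most $3\sigma+2t$ members of $\mathcal B$, and Lemma 2 gives the second bound. □
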